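# Planning in Linear Task Banks: The Exact Frontier Between Time and Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The best source tasks in a linear bank can be found by searching about $2^{h^2/4}$ subspaces, where $h$ is the nuisance dimension (Yueksel, 2026). We determine how far this planner can be improved, both exactly and approximately. Let $\sigma\le1$ be the exponent of satisfiability for parity branching programs; $\sigma<1$ would beat exhaustive search for all Boolean formulas. The optimal coefficient of $h^2$ in the time exponent of exact planning is $\sigma/4$. If the planner may multiply the calls spent on nuisance by $\lambda$ and add $\delta h$ more, the coefficient is $\sigma(1-\delta)^2/(4\lambda)$. If it must keep the call cap but may lose a factor $2^{\delta h}$ in accuracy, the coefficient is $\sigma(1-\delta)^2/4$. These equalities are unconditional. When $\sigma=1$, paying in advance for arbitrary nuisance directions and searching the rest is therefore optimal along the whole frontier. A deterministic planner that improves on this rule at any point would give exponential branching-program lower bounds for $\mathsf E^{\mathsf{NP}}$. The main tool is a reduction that creates any constant gap in the price of nuisance with no loss in the exponent.

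## 1 Introduction

A learner with a bank of source tasks must decide which of them to solve. In a linear bank, the target and the sources are parities of a hidden vector. The sources carry information about the $k$ target bits and about $h$ further dimensions, called nuisance. Yueksel (2026) showed that an optimal set of sources is found by trying every subspace of the nuisance. This quotient-subspace planner, QSP, visits up to about $2^{h^2/4}$ subspaces. That paper notes that planning is NP-hard and that a single target bit needs only $2^{O(h)}$ search states. It leaves the optimality of the quadratic exponent open.

There is an easy way to trade calls for time. Pay at the outset for $w$ arbitrary nuisance directions, and plan exactly in the remaining $h-w$. This wastes at most $w$ calls and shortens the search to about $2^{(h-w)^2/4}$ subspaces. Can a planner do better by choosing what to give up? Does a constant-factor approximation allow time $2^{O(h)}$? Is the constant $1/4$ needed even for exact planning?

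Such questions used to be answered under the exponential time hypothesis or its strong form. Both were refuted in October 2026 (see Aggarwal, 2026; Lampis and Vasilakis, 2026). We answer them with reductions in both directions to one problem, satisfiability of parity branching programs. Any improvement in the planning exponent, at any level of approximation, is equivalent to the same relative improvement for that problem.

**Contributions.**

- *Time frontier* (Section 2). We determine the exponent of planning for every constant multiplicative and linear additive allowance in nuisance calls, and for every exponential allowance in accuracy (Theorem 1).
- *A gap without loss* (Section 2.2). A program on almost $\alpha(1-\beta)h^2$ variables is encoded in a bank that needs at most $\alpha h$ nuisance calls if the program is satisfiable, and more than $\beta h$ otherwise (Theorem 4). This matches the number of bits that the easy planner enumerates.
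- *Consequences* (Section 3). Faster planners would collapse $\mathsf{W[SAT]}$ to $\mathsf{FPT}$ or prove circuit lower bounds, depending on the speedup (Corollary 5). Under a clique hypothesis, the quadratic order is needed even for the ordinary weight hierarchy of a binary code (Proposition 6).

The proofs borrow block splitting, subspace-evasive sets, list recovery of random linear codes, and the hashed templates of Guruswami and Ren (2026); Section 4 gives the credits. The new step combines a *linear* hash with a code of rate close to one and a tensor product of linear systems. It lets a rank function test a global computation soundly against a learner who buys several values for each part of the witness.

## 2 Planning and satisfiability

**Model.** A bank $\mathcal B$ consists of a $k\times d$ matrix $T$ of rank $k$ over $\mathbb F_2$ and rows $v_1,\dots,v_J\in\mathbb F_2^d$. For a uniform hidden vector $W$, the target is $TW$, and a call to source $j$ returns $v_jW$. Let $\mathcal T$ be the row space of $T$ and $\mathcal V=\mathcal T+\operatorname{span}(v_1,\dots,v_J)$. The nuisance dimension is $h=\dim\mathcal V/\mathcal T$, and $\bar v_j$ is the image of $v_j$ in this quotient. A set $S$ of sources resolves

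$$\rho(S)=\dim\big(\mathcal T\cap\operatorname{span}\{v_j:j\in S\}\big)$$

target dimensions. With $n$ verifications it gives accuracy $\min\{1,(n+1)2^{\rho(S)-k}\}$. No adaptive protocol with $b$ calls improves on a set attaining $\rho_b=\max_{|S|\le b}\rho(S)$ (Yueksel, 2026, Theorem 9).

For a subspace $U$ of the quotient, put

$$t(U)=\rho(\{j:\bar v_j\in U\}),\qquad u(\kappa)=\min\{\dim U:t(U)\ge\kappa\},$$

with $u(\kappa)=\infty$ if $\kappa>\rho_J$. We use two facts from the proof of Theorem 10 of that paper.

- **(F1)** If the images of $S$ span $U$, then $\rho(S)\le\min\{t(U),\,|S|-\dim U\}$.
- **(F2)** Given $U$ and $0\le\kappa\le t(U)$, Gaussian elimination finds a set $S$ with $\rho(S)=\kappa$ and $|S|\le\kappa+\dim U$.

Resolving $\kappa$ dimensions thus costs exactly $\kappa+u(\kappa)$ calls, of which $u(\kappa)$ go to nuisance.

**Planners.** A *$(\lambda,\delta)$-planner* receives a bank and $\kappa\le\rho_J$. It returns $S$ with

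$$\rho(S)\ge\kappa,\qquad |S|\le\kappa+\lambda u(\kappa)+\delta h .$$

Exact planning is the case $(1,0)$. A *$\delta$-accurate planner* receives a bank and a cap $b$. It returns $S$ with

$$|S|\le b,\qquad\rho(S)\ge\rho_b-\delta h .$$

Equivalently, its accuracy is within a factor $2^{\delta h}$ of the optimum for every $n$.

The *exponent* of a task on banks is the infimum of the $c$ for which a randomized algorithm solves it with probability at least $2/3$ in time $2^{ch^2}|\mathcal B|^{O(1)}$. Here $|\mathcal B|$ is the input length, and the degree of the polynomial may depend on the algorithm.

**Programs.** A *parity branching program*, or simply a program, is a directed acyclic multigraph with distinct start and end nodes. Each edge is labelled by a literal or by the constant $1$. The program $P$ accepts $x\in\{0,1\}^\nu$ if an odd number of paths from start to end have all their labels true. Its size $|P|$ counts nodes, edges and variables.

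Joining programs in series computes AND, and joining them in parallel computes XOR. Replacing an edge by a program substitutes that program for its label. Programs therefore simulate Boolean formulas with linear overhead. Define

$$\sigma=\inf\{c:\text{satisfiability of programs has a bounded-error algorithm with time }2^{c\nu}|P|^{O(1)}\}.$$

Exhaustive search gives $\sigma\le1$.

**Theorem 1 (Time frontier).** *Let $\lambda\ge1$, $0\le\delta<1$ and $0<\alpha\le\beta<1$ be rational.*

1. *The exponent of $(\lambda,\delta)$-planning is $\sigma(1-\delta)^2/(4\lambda)$.*
2. *The exponent of $\delta$-accurate planning is $\sigma(1-\delta)^2/4$.*
3. *The exponent of distinguishing $u(\kappa)\le\alpha h$ from $u(\kappa)>\beta h$ is $\sigma\alpha(1-\beta)$.*

The table lists some points of the frontier.

| Guarantee | Exponent if $\sigma=1$ |
|---|---|
| Optimal number of calls | $1/4$ |
| At most twice the optimal nuisance calls | $1/8$ |
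| At most $h/2$ extra calls | $1/16$ |
| Same cap, accuracy within a factor $2^{0.9h}$ | $1/400$ |

The range $\delta<1$ is complete. An allowance of $h$ calls, or of a factor $2^h$ in accuracy, is met in polynomial time by applying (F2) to the whole quotient.

### 2.1 From calls to time

**Proposition 2 (Paying in advance).** *Given a bank, $\kappa$, and integers $s,w\ge0$ with $s+w\le h$, one can construct at most $2^h$ programs, each in polynomial time and each on $s(h-s-w)$ variables, with two properties. If $u(\kappa)\le s$, at least one of them is satisfiable. Any satisfying assignment yields, in polynomial time, a subspace $U$ with $\dim U=s+w$ and $t(U)\ge\kappa$.*

*Proof idea.* Fix $w$ independent source images. A subspace of dimension $s+w$ that contains them is described by a choice of coordinates and a matrix with $s(h-s-w)$ entries. Whether it resolves enough of the target is a rank test, which a program can perform (Appendix A).

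For exact planning, a short reduction runs the other way.

**Proposition 3 (Exact converse).** *A program $P$ on $\nu$ variables can be converted deterministically, in time $2^{O(\sqrt\nu)}|P|^{O(1)}$, into a bank with $h=2\lceil\sqrt\nu\,\rceil$ and $k=O(|P|)$ such that $u(k)\le h/2$ if and only if $P$ is satisfiable.*

*Proof idea.* Split the variables into $h/2$ blocks. Give each pair of a block and an assignment to it a nuisance direction. Buying that direction releases the linear equations for the edges that read the block. The equations of a full assignment have full rank exactly when the program accepts (Appendix B).

### 2.2 A gap without loss

This converse breaks down once extra calls are allowed. A learner can buy two values for the same block, and their conflicting equations can reach full rank although no assignment is accepted. The next theorem removes that possibility.

**Theorem 4 (Gap reduction).** *Fix rational $0<\alpha\le\beta<1$ and $0<\eta<1$. For large $\nu$, let $h$ be the least positive integer with $(1-\eta)^3\alpha(1-\beta)h^2\ge\nu$. A randomized algorithm converts a program $P$ on $\nu$ variables, in time $2^{O(h\log h)}|P|^{O(1)}$, into a bank of nuisance dimension $h$ such that:*

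1. *If $P$ is satisfiable, then $u(k)\le\alpha h$ for every outcome of the random choices.*
2. *If $P$ is unsatisfiable, then with probability $1-o(1)$ every subspace $U$ with $\dim U\le\beta h$ has $t(U)\le k-h$.*

*Proof idea.* Write the assignment as $m\approx\alpha h$ symbols of almost $(1-\beta)h$ bits each. A *label* is a pair of a position and a symbol, and each label gets a random nuisance direction. A subspace of dimension $\beta h$ then contains the directions of only $O(m)$ labels.

Those labels can still be combined into exponentially many words. We encode the assignment with a linear code of rate close to one and hash the symbols linearly. Only a constant number of hashed codewords can then be assembled from the purchased labels.

For each hash function and each possible set of hashed labels, the bank holds one copy of the program's equations per surviving codeword, and takes their tensor product. A true witness makes one factor zero, and hence the whole product. If there is no witness, some hash function separates the purchased symbols at each position. Conflicting equations then go to different factors, each factor keeps a nonzero solution, and so does the product (Appendix C).

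Theorem 1 follows from Proposition 2 and Theorem 4. The hardest banks for a $(\lambda,\delta)$-planner have $\alpha=(1-\delta)/(2\lambda)$ and $\beta=(1+\delta)/2$ (Appendix D).

## 3 What a faster planner would imply

**Corollary 5 (Barriers).**

1. *Suppose that for no $\epsilon>0$ does satisfiability of Boolean formulas $F$ on $\nu$ variables have a bounded-error algorithm with time $2^{(1-\epsilon)\nu}|F|^{O(1)}$. Then Theorem 1 holds with $\sigma=1$.*
2. *Unless $\mathsf{W[SAT]}=\mathsf{FPT}$, no deterministic exact planner runs in time $2^{o(h^2)}|\mathcal B|^{O(1)}$.*
3. *Suppose that, for some $\lambda$ and $\delta$ as in Theorem 1, a deterministic $(\lambda,\delta)$-planner runs in time $2^{ch^2}|\mathcal B|^{O(1)}$ with $c<(1-\delta)^2/(4\lambda)$. Then some language in $\mathsf E^{\mathsf{NP}}$ has no parity branching programs of size $2^{o(\nu)}$ on inputs of length $\nu$.*

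As usual in parameterized complexity, little-$o$ bounds on running time are taken to be effective. The hypothesis of part 1 follows from the same hypothesis for CNFs of unbounded width. The subexponential algorithms of 2026 treat CNFs of fixed width and are not known to refute either one.

**Independent sources.** The banks above have many linear dependencies among their sources. If the $v_j$ are independent, planning reduces to finding the subspaces that contain the most images $\bar v_j$. This is the problem of computing the generalized Hamming weights (Wei, 1991) of a binary code of dimension $h$. The quadratic order persists there.

**Proposition 6 (Ordinary weight hierarchies).** *Suppose that the weight hierarchy of binary codes of dimension $h$, or an exact plan for banks with independent sources, can be computed in time $2^{o(h^2)}$ times a polynomial in the input length. Then cliques of size $g$ in graphs on $g^2$ vertices can be detected in time $g^{o(g)}$.*

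The conclusion contradicts Szeider's $k\times k$-Clique hypothesis, as stated by Lampis and Vasilakis (2026, Section 2.1). Proposition 6 does not determine the constant in the exponent.

## 4 Related work

**Weights of codes.** The thresholds $\kappa+u(\kappa)$ are relative generalized Hamming weights (Luo et al., 2005) of a nested pair whose larger code has codimension $h$ (Yueksel, 2026). San-José (2025) gives a practical solver. NP-hardness comes from syndrome decoding (Berlekamp et al., 1978). Under the exponential time hypotheses since refuted, Stephens-Davidowitz and Vaikuntanathan (2019) proved tight single-exponential bounds for minimum distance and nearest codeword. Björklund and Kaski (2021) proved a bound of $h^{\Omega(h)}$ for the Tutte polynomial of a linear matroid of dimension $h$ with polynomially many points. They express constraints by forbidding values of sums, as Proposition 6 does. We know of no earlier lower bound for weight hierarchies with a quadratic exponent.

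**Gaps for covering problems.** The splitting of variables into blocks in Proposition 3 follows Pătraşcu and Williams (2010). Gap reductions for parameterized set cover were developed by Karthik et al. (2019) and Lin (2019), and were based on codes by Karthik and Livni Navon (2021). Guruswami and Ren (2026) and Lin and Zheng (2026) reach nearly logarithmic factors.

The closest construction to ours is that of Guruswami and Ren. They enumerate hash functions and templates of hashed labels, and we use that device. In their reduction each label already satisfies one local constraint, so a template can be judged from its hashed values alone. Here the hashed values do not determine whether the program accepts, and the exponent leaves no room for one label per constraint. The code and the tensor product address these two difficulties.

**Evasive sets and list recovery.** Random sets that meet every large subspace in few points go back to Pudlák and Rödl (2004). Lemma 9 is a standard list-recovery bound. Its proof uses the linear-independence argument of Zyablov and Pinsker (1981), then passes from low dimension to a short list as in Kopparty et al. (2018).

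**Trade-offs and equivalences.** Bonnet et al. (2018) study trade-offs between time and approximation ratio. Esmer et al. (2024) find exact exponents for such trade-offs in an oracle model, whereas Theorem 1 covers all algorithms on explicit inputs. Branching programs were proposed as a basis for fine-grained hardness by Abboud et al. (2016), and Corollary 5(3) uses the method of Williams (2013). Lampis and Vasilakis (2026) argue for proving equivalences in place of one-way lower bounds, and do so for problems on path decompositions.

## 5 Limitations and conclusion

Theorem 1 expresses each exponent through $\sigma$. It does not prove $\sigma>0$, which would separate $\mathsf P$ from $\mathsf{NP}$. The gap reduction is randomized, so an equivalence between deterministic exponents is obtained only for exact planning, from Propositions 2 and 3.

The bounds are asymptotic and concern worst-case banks. Exact planning is already hard with $k$ linear in the size of the program, but the gap reduction allows $k$ to reach $2^{O(h\log h)}|P|^{O(1)}$. Some growth of $k$ is necessary: breadth-first search over $\kappa$-tuples of vectors in $\mathcal V$ plans exactly in time $2^{O(k(k+h))}|\mathcal B|^{O(1)}$. The exact exponents for $k=\Theta(h)$ and for independent sources remain open.

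**What this means for planners.** Unless exhaustive search can be beaten for all Boolean formulas, the constant $1/4$ in QSP is final. A planner that wants a smaller exponent must give up a number of calls linear in $h$, or an exponential factor in accuracy. In the worst case, choosing carefully which nuisance directions to give up does not improve the exponent. Conversely, any faster satisfiability exponent for parity branching programs would improve every point of the frontier in the same proportion.

---

**Where each result is proved.** Proposition 2: Appendix A. Proposition 3: Appendix B. Theorem 4: Appendix C. Theorem 1: Appendix D. Corollary 5: Appendix E. Proposition 6: Appendix F.

## A Paying in advance

We use the following published fact. Deciding whether a matrix over $\mathbb F_2$ has rank at least a given integer is in $\oplus\mathsf L$ (Mulmuley, 1987; Buntrock et al., 1992). Hence, for given dimensions and threshold, a program that reads the matrix entries and decides this can be constructed in polynomial time.

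The source images span $\mathcal V/\mathcal T$. Let $U_0$ be spanned by $w$ independent ones, and identify $(\mathcal V/\mathcal T)/U_0$ with $\mathbb F_2^{h-w}$. For $I\subseteq[h-w]$ of size $s$ and an $(h-w-s)\times s$ matrix $X$, let $U_{I,X}$ be the preimage in $\mathcal V/\mathcal T$ of

$$\{y\in\mathbb F_2^{h-w}:y_{I^c}=Xy_I\}.$$

These are exactly the subspaces of dimension $s+w$ that contain $U_0$, because every $s$-dimensional subspace projects bijectively onto some $s$ coordinates.

Let $M_I(X)$ be the matrix with rows $\mathbf 1\{\bar v_j\in U_{I,X}\}\,v_j$. Each indicator is a conjunction of affine equations in $X$, so it has a program of polynomial size. Substituting these into the rank program gives a program $P_I$ that accepts $X$ exactly when

$$\operatorname{rank}M_I(X)\ge\kappa+s+w .$$

For $U=U_{I,X}$, rank–nullity gives

$$\operatorname{rank}M_I(X)=t(U)+\dim\operatorname{span}\{\bar v_j:\bar v_j\in U\}.\tag{1}$$

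The last term is at most $s+w$, so acceptance implies $t(U)\ge\kappa$.

Conversely, suppose $u(\kappa)\le s$. A subspace attaining $u(\kappa)$ is spanned by source images, by minimality. Add $U_0$ to it, and then add further source images until the dimension is exactly $s+w$. The result $U$ has the form $U_{I,X}$ and satisfies $t(U)\ge\kappa$. The last term of (1) equals $s+w$, so $P_I$ accepts $X$. ∎

## B Programs as banks and the exact converse

Let $\Sigma$ be a set of bit strings of equal length. Suppose that each variable of $P$ is assigned to a specific bit of a specific position of a word $\mathbf a=(a_1,\dots,a_m)\in\Sigma^m$. Some bits may be unused. Write $x(\mathbf a)$ for the resulting assignment. A *label* is a pair $(i,a)\in[m]\times\Sigma$.

**Lemma 7 (Acceptance as a zero intersection).** *There are an $\mathbb F_2$-space $Y$ of dimension at most $|P|$ and subspaces $K_{i,a}\subseteq Y$, each computable in polynomial time, such that for every $\mathbf a\in\Sigma^m$,*

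$$\bigcap_{i=1}^mK_{i,a_i}=0\iff P\text{ accepts }x(\mathbf a).$$

*Proof.* Give $Y$ a coordinate $y_v$ for each node and $y_e$ for each edge. Every $K_{i,a}$ is subject to the common equations

$$y_{\rm end}=0,\qquad y_v=\sum_{e\text{ into }v}y_e\quad(v\ne{\rm start}),\qquad y_e=y_{{\rm tail}(e)}\quad(e\text{ labelled }1).$$

It has one more equation for each edge $e$ that reads a variable in position $i$. The equation is $y_e=y_{{\rm tail}(e)}$ if $a$ makes the literal true, and $y_e=0$ otherwise.

Take all the equations for $\mathbf a$ except $y_{\rm end}=0$. By induction in topological order, they have exactly one solution for each value of $y_{\rm start}$. In that solution, $y_v$ is $y_{\rm start}$ times the parity of the number of true paths from the start to $v$. The nonzero solution therefore satisfies $y_{\rm end}=0$ exactly when $P$ rejects. ∎

**Lemma 8 (Realizing a family of subspaces).** *Given directions $p_\ell\in\mathbb F_2^h$ and subspaces $K_\ell\subseteq\mathbb F_2^k$, indexed by a finite set, one can construct in polynomial time a bank with target dimension $k$ and nuisance quotient $\mathbb F_2^h$ in which*

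$$t(U)=k-\dim\bigcap_{\ell:\,p_\ell\in U}K_\ell\tag{2}$$

*for every subspace $U$. An empty intersection means $\mathbb F_2^k$.*

*Proof.* Work in $\mathbb F_2^k\times\mathbb F_2^h$ with $\mathcal T=\mathbb F_2^k\times0$. For each $\ell$, include the source $(0,p_\ell)$ and the sources $(f,p_\ell)$, with $f$ running over a basis of $K_\ell^\perp$. Also include $(0,e_j)$ for all unit vectors $e_j$, so that the nuisance dimension is $h$.

The sources with image in $U$ span $\big(\sum_{p_\ell\in U}K_\ell^\perp\big)\times U'$ for some subspace $U'\subseteq U$. Thus $t(U)=\dim\sum_{p_\ell\in U}K_\ell^\perp$, which equals (2). ∎

*Proof of Proposition 3.* Let $m=\lceil\sqrt\nu\,\rceil$ and $\Sigma=\mathbb F_2^m$, and assign the variables to distinct bits. Apply Lemma 8 to

$$p_{i,a}=(e_i,a)\in\mathbb F_2^{2m},\qquad K'_{i,a}=K_{i,a}\times\{y\in\mathbb F_2^m:y_i=0\}.$$

Then $h=2m$ and $k=\dim Y+m$.

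If $P$ accepts $x(\mathbf a)$, the span $U$ of the $p_{i,a_i}$ has dimension $m$ and $t(U)=k$.

Conversely, let $t(U)=k$ and $\dim U\le m$. The second factor forces $U$ to contain some $p_{i,a_i}$ for every $i$. These vectors are independent, so they form a basis of $U$. Comparing first components shows that $U$ contains no other $p_{i,a}$. By (2), $\bigcap_iK_{i,a_i}=0$, and $P$ accepts $x(\mathbf a)$. ∎

## C Complete construction of the gap

All constants in this appendix may depend on $\alpha,\beta,\eta$. Set

$$C=\Big\lceil\frac8{\eta\alpha(1-\beta)}\Big\rceil,\qquad D=\lceil3C/\eta\rceil,\qquad L=D^D,\qquad m=\lfloor\alpha h\rfloor .$$

Let $q$ be the least power of two with $q\ge(Cm)^2$, and put

$$r=\Big\lfloor\frac{(1-\eta)(1-\beta)h}{\log_2q}\Big\rfloor,\qquad\Sigma=\mathbb F_q^r .$$

We regard symbols as strings of $r\log_2q$ bits.

### C.1 The code

Let $\mathcal C\subseteq\mathbb F_q^m$ be the kernel of a uniformly random $\lceil\eta m\rceil\times m$ matrix. A *template* is a set $\Lambda\subseteq[m]\times\mathbb F_q$ of size at most $Cm$. A word $z\in\mathbb F_q^m$ *fits* $\Lambda$ if $(i,z_i)\in\Lambda$ for all $i$. Let $\mathcal C_\Lambda$ be the set of codewords that fit $\Lambda$.

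There are at most $(mq+1)^{Cm}\le q^{2Cm}$ templates. By the arithmetic–geometric mean inequality, at most $C^m$ words fit each one.

**Lemma 9 (Few codewords fit).** *With probability $1-o(1)$, every template has $|\mathcal C_\Lambda|\le L$.*

*Proof.* Any $D$ linearly independent words all lie in $\mathcal C$ with probability at most $q^{-\eta mD}$. The probability that some template is fitted by $D$ independent codewords is therefore at most

$$q^{2Cm}\,C^{mD}\,q^{-\eta mD}\le(C^Dq^{-C})^m=o(1).$$

The probability that $\mathcal C$ has a nonzero word of weight at most $\eta m/2$ is at most $2^mq^{\eta m/2}q^{-\eta m}=o(1)$.

Suppose neither event occurs, and fix $\Lambda$. The span $Z$ of $\mathcal C_\Lambda$ has dimension less than $D$. Call a position *light* if $\Lambda$ has at most $D$ entries there. At most $Cm/D\le\eta m/3$ positions are not light, so no nonzero word of $Z$ vanishes on all light positions. Some $\dim Z$ light positions therefore determine a word of $Z$. A fitting word has at most $D$ possible values at each of them, so $|\mathcal C_\Lambda|\le D^D$. ∎

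View $\mathbf a\in\Sigma^m$ as an $r\times m$ matrix, and call it *encoded* if all its rows lie in $\mathcal C$. For encoded $\mathbf a$ and any $\mathbb F_q$-linear map $\phi:\Sigma\to\mathbb F_q$,

$$(\phi(a_1),\dots,\phi(a_m))\in\mathcal C,\tag{3}$$

because this word is a linear combination of the rows.

Whatever the random matrix is, $\dim\mathcal C\ge m_0:=m-\lceil\eta m\rceil$. Choose $m_0$ positions on which $\mathcal C$ projects onto $\mathbb F_q^{m_0}$. For large $\nu$ these positions hold

$$m_0\,r\log_2q=(1-o(1))(1-\eta)^2\alpha(1-\beta)h^2\ge\nu$$

bits. Assign the variables of $P$ to distinct bits among them. Every assignment is then $x(\mathbf a)$ for some encoded $\mathbf a$. Let $Y$ and $K_{i,a}$ be given by Lemma 7.

### C.2 The tensor product

A *context* is a pair $\omega=(\phi,\Lambda)$, where $\phi:\Sigma\to\mathbb F_q$ is $\mathbb F_q$-linear and $\Lambda$ is a template with $|\mathcal C_\Lambda|\le L$. Put

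$$Y^\omega=\bigotimes_{z\in\mathcal C_\Lambda}Y .$$

Tensor products are over $\mathbb F_2$, and an empty product is $\mathbb F_2$.

For a label $(i,a)$, define a subspace $K^\omega_{i,a}\subseteq Y^\omega$ as follows. If $(i,\phi(a))\notin\Lambda$, let $K_{i,a}^\omega=0$. Otherwise let

$$K^\omega_{i,a}=\bigotimes_{z\in\mathcal C_\Lambda}\begin{cases}K_{i,a}&\text{if }z_i=\phi(a),\\ Y&\text{if }z_i\ne\phi(a).\end{cases}\tag{4}$$

Finally, let $\widehat Y=\bigoplus_\omega Y^\omega$ and $\widehat K_{i,a}=\bigoplus_\omega K^\omega_{i,a}$. Intersections of these subspaces are computed one context at a time.

**Lemma 10 (Completeness and soundness).**

1. *If $\mathbf a$ is encoded and $P$ accepts $x(\mathbf a)$, then $\bigcap_i\widehat K_{i,a_i}=0$.*
2. *If $P$ is unsatisfiable and the conclusion of Lemma 9 holds, then $\bigcap_{(i,a)\in X}\widehat K_{i,a}\ne0$ for every set $X$ of at most $Cm$ labels.*

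*Proof.* (1) Fix a context $\omega=(\phi,\Lambda)$ and put $z=(\phi(a_i))_i$. If $z$ does not fit $\Lambda$, one of the spaces $K^\omega_{i,a_i}$ is zero.

Otherwise $z\in\mathcal C_\Lambda$ by (3). Write $Y^\omega=Y\otimes Y'$, with the factor of $z$ first. By (4), $K^\omega_{i,a_i}\subseteq K_{i,a_i}\otimes Y'$ for every $i$. Lemma 7 gives

$$\bigcap_iK^\omega_{i,a_i}\subseteq\bigcap_i\big(K_{i,a_i}\otimes Y'\big)=\Big(\bigcap_iK_{i,a_i}\Big)\otimes Y'=0 .$$

(2) It suffices to find one context in which the intersection is nonzero. A uniformly random linear $\phi$ agrees on two distinct symbols with probability $1/q$, and $\binom{Cm}2<q$. So there is a $\phi$ for which the map $(i,a)\mapsto(i,\phi(a))$ is injective on $X$. Let $\Lambda$ be the image of $X$ under this map. By the conclusion of Lemma 9, $\omega=(\phi,\Lambda)$ is a context.

For each $z\in\mathcal C_\Lambda$ and each $i$, there is exactly one symbol $a^z_i$ with $(i,a_i^z)\in X$ and $\phi(a_i^z)=z_i$. The word $\mathbf a^z$ need not be encoded, but it defines an assignment, which $P$ rejects. Lemma 7 gives a nonzero vector $y^z\in\bigcap_iK_{i,a_i^z}$. The vector

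$$y=\bigotimes_{z\in\mathcal C_\Lambda}y^z\in Y^\omega$$

is then nonzero. If $\mathcal C_\Lambda$ is empty, it is the scalar $1$.

Take any $(i,a)\in X$. Since $(i,\phi(a))\in\Lambda$, formula (4) applies. Whenever $z_i=\phi(a)$, uniqueness gives $a=a_i^z$, and hence $y^z\in K_{i,a}$. The other factors of (4) impose no condition. Thus $y\in K^\omega_{i,a}$ for every $(i,a)\in X$. ∎

### C.3 The directions

Choose the directions $p_{i,a}\in\mathbb F_2^h$ independently and uniformly.

**Lemma 11 (Few labels per subspace).** *For large $h$, with probability at least $1-2^{-h^2}$, every subspace of dimension at most $\beta h$ contains $p_{i,a}$ for at most $Cm$ labels.*

*Proof.* There are at most $m2^{(1-\eta)(1-\beta)h}$ labels. Each direction falls in a fixed such subspace with probability at most $2^{-(1-\beta)h}$. The probability that $Cm$ of them do is at most

$$\big(m2^{-\eta(1-\beta)h}\big)^{Cm}\le2^{-\eta(1-\beta)hCm/2}\le2^{-2h^2}.$$

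Here we used $m\le2^{\eta(1-\beta)h/2}$, $m\ge\alpha h/2$ and the choice of $C$. There are at most $2^{h^2}$ subspaces, since each is the row space of an $h\times h$ matrix. ∎

### C.4 Proof of Theorem 4

Apply Lemma 8 to the directions $p_{i,a}$ and the subspaces $\widehat K_{i,a}^{\oplus h}\subseteq\widehat Y^{\oplus h}$. The bank has $k=h\dim\widehat Y$ and

$$t(U)=k-h\cdot\dim\bigcap_{p_{i,a}\in U}\widehat K_{i,a}.$$

If $P$ is satisfiable, it accepts $x(\mathbf a)$ for an encoded $\mathbf a$. The span $U$ of the $p_{i,a_i}$ has dimension at most $m\le\alpha h$, and Lemma 10(1) gives $t(U)=k$. This holds for all choices of the code and the directions.

If $P$ is unsatisfiable, the conclusions of Lemmas 9 and 11 both hold with probability $1-o(1)$. Lemma 10(2) then gives $t(U)\le k-h$ whenever $\dim U\le\beta h$.

It remains to bound the time. There are at most $h2^h$ labels, at most $2^h$ maps $\phi$, and $2^{O(h\log h)}$ templates. Each $\mathcal C_\Lambda$ is found by testing at most $C^m$ words. Each $Y^\omega$ has dimension at most $|P|^L$, and $L$ is a constant. The remaining work is linear algebra on these spaces, so the total time is $2^{O(h\log h)}|P|^{O(1)}$. ∎

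## D Proof of the time frontier

### D.1 Upper bounds

Fix $c>\sigma$. Run a satisfiability algorithm with exponent $c$ on the programs of Proposition 2, and find assignments by fixing variables one at a time. Polynomially many repetitions per query make the total error small. For given $s$ and $w$ this takes time

$$2^{c\,s(h-s-w)+O(h)}|\mathcal B|^{O(1)}.$$

For part 3, take $s=\lfloor\alpha h\rfloor$ and $s+w=\lfloor\beta h\rfloor$. A subspace is found if $u(\kappa)\le\alpha h$, and none can be found if $u(\kappa)>\beta h$. The number of variables is at most $\alpha(1-\beta)h^2+h$.

For part 1, try every $s\in\{0,\dots,h\}$ with

$$w=\min\{h-s,\ \lfloor(\lambda-1)s+\delta h\rfloor\},$$

and keep the smallest subspace found. The choice $s=u(\kappa)$ succeeds with dimension at most $\lambda u(\kappa)+\delta h$, and (F2) supplies the sources. For each $s$, the number of variables is either zero or at most

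$$s\big((1-\delta)h-\lambda s+1\big)\le\frac{(1-\delta)^2h^2}{4\lambda}+h .$$

For part 2, run this search with $\lambda=1$ for every $\kappa\le\rho_J$. By (F2), each subspace $U$ found gives a set of at most $b$ sources that resolves at least $\min\{t(U),b-\dim U\}$ dimensions; use the empty set if this number is not positive. Return the best of these sets. For $\kappa=\rho_b$ we have $\kappa+u(\kappa)\le b$ and $\dim U\le u(\kappa)+\delta h$. That set therefore resolves at least $\rho_b-\delta h$ dimensions.

Letting $c\downarrow\sigma$ proves the three upper bounds.

### D.2 Lower bounds

Suppose one of the three tasks is solved in time $2^{ch^2}|\mathcal B|^{O(1)}$. For part 3, use the given $\alpha$ and $\beta$. For parts 1 and 2, set

$$\alpha=\frac{1-\delta}{2\lambda},\qquad\beta=\lambda\alpha+\delta=\frac{1+\delta}2,$$

with $\lambda=1$ in part 2. Then $\alpha(1-\beta)=(1-\delta)^2/(4\lambda)$.

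Given $P$, construct the bank of Theorem 4. When $P$ is unsatisfiable, condition on conclusion (2) of that theorem. In that case $u(k)>\beta h$, so an algorithm for part 3 decides satisfiability directly.

*Part 1.* Reject if $\rho_J<k$. Otherwise run the planner with $\kappa=k$, and accept if its output satisfies $\rho(S)=k$ and $|S|\le k+\beta h$. If $P$ is satisfiable, a correct output passes, because $\lambda u(k)+\delta h\le\beta h$. If $P$ is unsatisfiable, no set passes, by (F1).

*Part 2.* Run the planner with $b=k+\lfloor\alpha h\rfloor$, and accept if $|S|\le b$ and $\rho(S)\ge k-\delta h$. If $P$ is satisfiable, then $\rho_b=k$ and a correct output passes.

Suppose $P$ is unsatisfiable, $|S|\le b$, and the images of $S$ span $U$. If $\dim U\le\beta h$, then $\rho(S)\le t(U)\le k-h<k-\delta h$. If $\dim U>\beta h$, then $\rho(S)\le b-\dim U<k+(\alpha-\beta)h=k-\delta h$. So no set passes.

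In each case satisfiability is decided with bounded error in time $2^{ch^2+O(h\log h)}|P|^{O(1)}$, where

$$h^2=\frac{(1+o(1))\,\nu}{(1-\eta)^3\alpha(1-\beta)}.$$

Hence $c\ge(1-\eta)^3\sigma\alpha(1-\beta)$. Letting $\eta\downarrow0$ completes the proof. ∎

## E Proof of Corollary 5

(1) Programs simulate formulas with linear overhead, so the hypothesis implies $\sigma=1$.

(2) By Proposition 3, such a planner decides satisfiability of a formula $F$ deterministically in time $2^{o(\nu)}|F|^{O(1)}$. The existence of such an algorithm is equivalent to $\mathsf{W[SAT]}=\mathsf{FPT}$ (Flum and Grohe, 2004; see also Lampis and Vasilakis, 2026, Theorem 2).

(3) Run the test of Appendix D.2, but guess the code and the directions nondeterministically. A satisfiable program passes the test for every guess, by Theorem 4(1). An unsatisfiable one fails it for some guess. For small enough $\eta$, this certifies unsatisfiability in nondeterministic time

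$$2^{(1-\gamma)\nu}|P|^{O(1)}\tag{5}$$

for some constant $\gamma\in(0,1)$.

We now follow Williams (2013), using this theorem of Jahanjou et al. (2015). For each language in $\mathsf{NTIME}(2^\nu)$, a polynomial-time algorithm maps an input $x$ of length $\nu$ to a circuit that describes a 3-CNF $F_x$. The formula is satisfiable exactly when $x$ is in the language. The circuit maps a clause index of $\nu+O(\log\nu)$ bits to the clause's three literals, whose names have $O(\nu)$ bits. Each output bit depends on $O(1)$ input bits.

The language of pairs $(x,j)$ such that variable $j$ is true in the lexicographically first satisfying assignment of $F_x$ belongs to $\mathsf E^{\mathsf{NP}}$. Suppose all of $\mathsf E^{\mathsf{NP}}$ has programs of subexponential size. Then, for any fixed $\epsilon>0$ and all large $\nu$, each satisfiable $F_x$ has a satisfying assignment computed by a program of size at most $2^{\epsilon\nu}$.

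Guess such a program. By substitution, build a program of size $O(2^{\epsilon\nu})$ that accepts the indices of the clauses violated by the guessed assignment. Certify by (5) that it is unsatisfiable. For small $\epsilon$, this places $\mathsf{NTIME}(2^\nu)$ inside $\mathsf{NTIME}(2^{(1-\gamma/2)\nu})$, contrary to the nondeterministic time hierarchy theorem (Žák, 1983). ∎

## F Independent sources

Take a simple graph on $g^2$ vertices, with $g\ge2$. Let $f=\lceil2\log_2g\rceil$, $m=\lceil\sqrt{gf}\,\rceil$ and $r=f\lceil g/m\rceil=O(m)$. Divide the $g$ places of a clique into $m$ groups of size at most $\lceil g/m\rceil$. A choice of vertices for one group can be named by a string in $\mathbb F_2^r$.

For $i\ne j$, call $(a,a')$ *compatible for $(i,j)$* if the strings name choices for groups $i$ and $j$, and every vertex of the first is adjacent to every vertex of the second. For $i=j$, call it compatible if $a=a'$ and this string names pairwise adjacent vertices for group $i$.

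Let $h=2m+2r$, so that $h^2=O(g\log g)$. In $\mathbb F_2^m\times\mathbb F_2^m\times\mathbb F_2^r\times\mathbb F_2^r$, let $\Omega$ consist of all points except the following:

- $(0,0,a,a')$ for any $a,a'$;
- $(e_i,0,a,a')$ with $a'\ne0$;
- $(0,e_j,a,a')$ with $a\ne0$;
- $(e_i,e_j,a,a')$ with $(a,a')$ incompatible for $(i,j)$.

We claim that the graph has a $g$-clique exactly when $\Omega\cup\{0\}$ contains a subspace of dimension $2m$. By the first exclusion, such a subspace is the graph of a linear map from the first two components to the last two. By the next two exclusions, the map sends $(e_i,0)$ to some $(a_i,0)$ and $(0,e_j)$ to some $(0,a'_j)$. The subspace then contains every $(e_i,e_j,a_i,a'_j)$. The last exclusion forces $a_i=a_i'$ and makes the named vertices a clique. Conversely, a clique defines such a linear map, and its graph contains no nonzero excluded point.

The set $\Omega$ spans $\mathbb F_2^h$, since it contains all points $(e_i,0,0,0)$, $(0,e_j,0,0)$ and $(e_1+e_2,0,a,a')$. The code whose generator matrix has columns $\Omega$ therefore has dimension $h$. Its $2r$-th generalized Hamming weight is

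$$|\Omega|-\max_{\dim U=2m}|U\cap\Omega| ,$$

which equals $|\Omega|-(2^{2m}-1)$ exactly when there is a clique.

For the bank, take $\mathcal T=\mathbb F_2^\Omega\times0$ and the independent sources $(e_p,p)$ for $p\in\Omega$. Then

$$t(U)=|U\cap\Omega|-\dim\operatorname{span}(U\cap\Omega).$$

If this span has dimension $j$, then $t(U)\le2^j-1-j$, with equality exactly when all its nonzero points lie in $\Omega$. The bound is strictly increasing for $j\ge1$. Hence $u(2^{2m}-1-2m)\le2m$ exactly when there is a clique.

Both instances are constructed in time $2^{O(h)}$. Either algorithm in Proposition 6 would therefore detect the clique in time $2^{o(h^2)}=g^{o(g)}$. ∎
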